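# Sample Size Bounds for Right-Hand-Side Tightening in Convex Expected Value Constrained Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the scheme of Wang and Ahmed that lowers the right-hand side of a sample average approximation (SAA) until its solution passes a feasibility test. We treat convex programs on a compact set in $\mathbb R^k$ with $m$ bounded Lipschitz constraints and a Slater point. A constraint-by-constraint version of the scheme returns a feasible, $\epsilon$-optimal solution with high probability. Up to logarithmic factors it uses $\epsilon^{-2}+k/\epsilon+(km/\epsilon^2)^{2/3}$ scenarios per SAA problem, in place of the usual $k/\epsilon^2$. For large $k$, small $\epsilon$ and $m\le\min\{k,k^{1/5}/\epsilon\}$, we construct instances on which this order is necessary, up to logarithmic factors, for every right-hand side fixed before the sample is drawn.

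*Key words:* Sample average approximation; Expected value constraints; Validation scheme; Sample size; Lower bound

## 1 Introduction

This paper concerns convex stochastic programs with several expected value constraints,

$$v^*:=\min_{x\in X}\{f(x):\ g_i(x):=\mathbb E[G_i(x,\omega)]\le q_i,\ i=1,\dots,m\},\tag{1}$$

where $X\subset\mathbb R^k$. Let $\mathbb E_N$ denote the average over an iid sample of size $N$, and put $g_{i,N}(x):=\mathbb E_N[G_i(x,\omega)]$. The sample average approximation (SAA) with right-hand side $\tilde q$ is

$$\min_{x\in X}\{f(x):\ g_{i,N}(x)\le\tilde q_i,\ i=1,\dots,m\}.\tag{2}$$

Wang and Ahmed [11] studied the case $m=1$ without convexity. They estimated that about $k/\epsilon^2$ scenarios reproduce the feasible region up to a shift of $\epsilon$ in $q$. A union bound extends this to $m$ constraints at a logarithmic cost. For smaller samples they proposed an iterative scheme: solve (2), test the solution on an independent sample, and if it fails, lower $\tilde q$ and repeat with a new sample. The test takes care of feasibility, but no a priori bound was given on the loss in objective value.

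We ask how small $N$ can be when the right-hand side is adjusted. Define

$$\mathcal N(k,m,\epsilon):=\frac1{\epsilon^2}+\frac k\epsilon+\Big(\frac{km}{\epsilon^2}\Big)^{2/3}.$$

Under the convexity, boundedness, Lipschitz and Slater assumptions of Section 2, and up to logarithmic factors, we prove the following.

- A version of the scheme that starts with a small margin and tightens only the failing constraints finds a feasible, $\epsilon$-optimal solution with $N\approx\mathcal N(k,m,\epsilon)$. It solves at most $4m\sqrt k$ SAA problems.
- For every $m$, some right-hand side, depending on the distribution, achieves the same accuracy with $N\approx\mathcal N(k,k,\epsilon)$.
- Let $k$ be large, $\epsilon$ small and $\min\{m,k\}\le k^{1/5}/\epsilon$. Then the smaller of these two sample sizes is necessary in the worst case for every right-hand side fixed before sampling. This holds even if the distribution is known and polynomially many (in $k$) attempts are allowed.

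For example, if $k=1/\epsilon$ and $m\le k$, the right order is $m^{2/3}\epsilon^{-2}$, whereas the estimate of [11] is $\epsilon^{-3}$. Tightening thus gives a polynomial saving, but the number of constraints then has a polynomial price.

Several lines of work are related. Oliveira and Thompson [9] localized the analysis of convex constrained SAA to the near-optimal set; their estimate remains of order $k/\epsilon^2$ in the worst case. Guigues, Juditsky and Nemirovski [6] obtained dimension-free bounds for the optimal value, though not for the solution. Lam and Qian [7] validate a path of solutions indexed by a conservativeness parameter, and measure optimality relative to that path. Xue, Sun and Yurochkin [12] calibrate margins asymptotically.

For problems without stochastic constraints, Feldman [5] showed that uniform convergence needs order $k/\epsilon^2$ scenarios and that SAA can need $k/\epsilon$. Burla and Livni [3] gave instances on which every SAA solution fails. Carmon, Livni and Yehudayoff [4] proved that $\epsilon^{-2}+k/\epsilon$ suffices up to a logarithm. These papers account for the first two terms of $\mathcal N$, and we use the decomposition of [4] and the coding construction of [5]. Our contributions are the analysis of tightening with several constraints and the third term. Our lower bound concerns SAA only, since stochastic approximation methods can avoid dependence on $k$ [8].

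Section 2 bounds the violation of each constraint and treats the best right-hand side. Section 3 analyzes the tightening scheme. Section 4 constructs the lower bound instances, and Section 5 concludes.

## 2 Convergence Results

Unmarked norms are Euclidean, $\mathbf 1$ is the vector of ones, $g=(g_i)$ and $g_N=(g_{i,N})$. We work under four assumptions.

- (C1) $X$ is nonempty, convex and compact, with diameter at most $1$.
- (C2) $f$ is convex and continuous, and $\max_Xf-\min_Xf\le1$.
- (C3) Each $G_i$ is measurable in $\omega$, and convex and $1$-Lipschitz in $x\in\mathbb R^k$. Also $|G_i|\le1$ on $X$.
- (C4) There are $\bar x\in X$ and $\kappa\in(0,1]$ with $g(\bar x)\le q-\kappa\mathbf 1$.

Let $v(r)$ be the optimal value of (1) with right-hand side $r$, and put $\Lambda:=2/\kappa$. If $r\ge q-(\kappa/2)\mathbf 1$, Lagrange duality gives a multiplier $\pi\ge0$ with

$$v(r)\le f(x)+\pi^\top(g(x)-r)\qquad\forall x\in X.\tag{3}$$

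Taking $x=\bar x$, and then an optimal solution for any $r'\ge r$, we get

$$\|\pi\|_1\le\Lambda,\qquad v(r)\le v(r')+\pi^\top(r'-r).\tag{4}$$

Given $\beta\in(0,1)$, set

$$L:=\log\frac{28m^3kN}{\beta},\qquad a:=4\sqrt{\frac LN},\qquad \eta:=\frac{k\log(3N)+L}{N}\le\frac{2kL}N.$$

The concentration inequalities used below can be found in [2]. In particular, for fixed $x$ and $i$, Hoeffding's inequality shows that each of the events $\pm(g_{i,N}(x)-g_i(x))>a$ has probability at most $e^{-L}$.

### 2.1 The Violation of Each Constraint

Following [4], we split a constraint into an affine minorant and a nonnegative remainder.

**Lemma 1** *Suppose (C1) and (C3) hold. Fix $i$, $x_0\in X$ and a measurable selection $s(\omega)\in\partial G_i(x_0,\omega)$. Let $A(x,\omega):=G_i(x_0,\omega)+s(\omega)^\top(x-x_0)$ and $B:=G_i-A$.*

*(i) With probability at least $1-3e^{-L}$, $|\mathbb E_NA(x)-\mathbb EA(x)|\le a$ for all $x\in X$.*

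*(ii) With probability at least $1-e^{-L}$, for all $x\in X$,*

$$\mathbb EB(x)-\mathbb E_NB(x)\le2\sqrt{\eta\,\mathbb E_NB(x)}+11\eta.$$

**Proof.** (i) By Hoeffding's inequality, $|g_{i,N}(x_0)-g_i(x_0)|\le\sqrt{2L/N}$ except with probability $2e^{-L}$. Since $\|s\|\le1$, the mean of $\|\mathbb E_Ns-\mathbb Es\|$ is at most $N^{-1/2}$. By the bounded differences inequality, this norm exceeds its mean by more than $\sqrt{2L/N}$ with probability at most $e^{-L}$. The three terms add up to at most $a$.

(ii) On $X$, the function $B$ is $2$-Lipschitz with values in $[0,2]$. Fix $x$ and write $b=\mathbb EB(x)$ and $\hat b=\mathbb E_NB(x)$. The lower-tail Chernoff bound gives

$$\Pr\{b-\hat b>2\sqrt{\eta b}\}\le e^{-N\eta}.$$

Outside this event $\sqrt b\le\sqrt{\hat b}+2\sqrt\eta$, and hence $b-\hat b\le2\sqrt{\eta\hat b}+4\eta$. Take a union bound over a $1/N$-net of $X$ with at most $(3N)^k$ points. Passing from the net to $X$ adds at most $4/N+2\sqrt{2\eta/N}\le7\eta$. $\square$

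The next result says that a constraint can be badly violated only if some nearly feasible point of low cost leaves it a large slack.

**Proposition 1** *Suppose (C1)–(C3) hold. Fix $r\in\mathbb R^m$ and $F\in\mathbb R$ such that some point of $X$ has $f\le F$ and $g\le r$. Define*

$$b_i:=r_i-\min_{x\in X}\{g_i(x):\ f(x)\le F,\ g(x)\le r+a\mathbf 1\}\ge0.\tag{5}$$

*With probability at least $1-4m^2e^{-L}$, every $x\in X$ with $f(x)\le F$ and $g_N(x)\le r$ satisfies*

$$g_i(x)\le r_i+2a+12\eta+2\sqrt{\eta\min\{b_i,2\}},\qquad i=1,\dots,m.$$

**Proof.** Fix $i$, let $Y:=\{x\in X:f(x)\le F\}$, and let $x^i$ attain the minimum in (5). That problem satisfies Slater's condition on $Y$. Hence, for some $\mu\ge0$, the point $x^i$ minimizes $g_i+\mu^\top(g-r-a\mathbf 1)$ over $Y$, with value $r_i-b_i$.

Under (C3), every subgradient of $g_j$ at $x^i$ is the expectation of a measurable selection from $\partial G_j(x^i,\omega)$ [10, Chapter 7]. The first-order optimality condition therefore supplies minorants $A_1,\dots,A_m$ at $x^i$, as in Lemma 1, such that

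$$\mathbb EA_i(x)+\sum_j\mu_j\big(\mathbb EA_j(x)-r_j-a\big)\ge r_i-b_i\qquad\forall x\in Y.\tag{6}$$

Except with probability $4me^{-L}$, Lemma 1(i) holds for all $A_j$ and Lemma 1(ii) holds for $B_i=G_i-A_i$.

On this event, let $x\in Y$ satisfy $g_N(x)\le r$. Then $\mathbb EA_j(x)\le g_{j,N}(x)+a\le r_j+a$ for all $j$, so (6) gives $\mathbb EA_i(x)\ge r_i-b_i$. It follows that

$$\mathbb E_NB_i(x)=g_{i,N}(x)-\mathbb E_NA_i(x)\le b_i+a.$$

Since also $B_i\le2$, we obtain

$$g_i(x)\le g_{i,N}(x)+a+11\eta+2\sqrt{\eta\min\{b_i+a,2\}}.$$

Now use $2\sqrt{\eta a}\le\eta+a$ and take a union bound over $i$. $\square$

### 2.2 The Best Right-Hand Side

A large multiplier on constraint $i$ forces $b_i$ to be small. Proposition 1 allows a different multiplier vector for each $i$, and we exploit this freedom through Helly's theorem.

**Proposition 2** *Suppose (C1)–(C4) hold.*

*(i) Let $\sigma:=6a+24\eta+10\sqrt{\Lambda(k+1)a\eta}$, and assume $\sigma\le\kappa/2$. There is a nonrandom $\tilde q$ such that, with probability at least $1-\beta$, problem (2) is feasible and all its optimal solutions $\tilde x$ satisfy $g(\tilde x)\le q$ and $f(\tilde x)\le v^*+2\Lambda\sigma$.*

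*(ii) For $\epsilon\in(0,1]$, this conclusion holds with $f(\tilde x)\le v^*+\epsilon$ if $N\ge CL\,\mathcal N(k,k,\epsilon)$, where $C$ depends only on $\kappa$.*

**Proof.** Let $Y:=\{x\in X:g(x)\le q-\sigma\mathbf 1\}$ and $d_j(x):=q_j-g_j(x)$. For $x\in Y$ define

$$Z_i(x):=\Big\{\sum_j\frac{\sigma w_j}{d_j(x)}\gamma_j:\ \gamma_j\in\partial g_j(x),\ w\ge0,\ \mathbf 1^\top w=1,\ w_i\ge\frac1{k+1}\Big\}.$$

These are compact convex subsets of the unit ball of $\mathbb R^k$, and each map $Z_i$ has a closed graph. Any $k+1$ or fewer of the sets intersect, as is seen by putting equal weights on their indices. By Helly's theorem, $Z(x):=\bigcap_iZ_i(x)$ is nonempty. Kakutani's theorem, applied on the product of $Y$ and the unit ball, gives a fixed point $(x_0,z_0)$ of

$$(x,z)\mapsto\operatorname{Argmin}_{x'\in Y}\{f(x')+z^\top x'\}\times Z(x).$$

Write $d:=d(x_0)$ and fix $i$. Since $z_0\in Z_i(x_0)$, the subgradient inequality gives $\pi\ge0$ with $\|\pi\|_1\le1$, $\pi^\top d=\sigma$ and $\pi_i\ge\sigma/((k+1)d_i)$, such that

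$$f(x_0)\le f(x)+\pi^\top(g(x)-g(x_0))\qquad\forall x\in Y.\tag{7}$$

In particular, $f(x_0)\le v(q-\sigma\mathbf 1)+\sigma\le v^*+2\Lambda\sigma$ by (4).

Take $\tilde q=r:=g(x_0)+a\mathbf 1$ and $F:=f(x_0)$, and let $x^i$ attain (5). Put $x:=(1-\lambda)x^i+\lambda\bar x$ with $\lambda:=2\Lambda a\le1$. Then $x\in Y$, because $\lambda(\kappa-\sigma)\ge2a$. Also $f(x)\le F+\lambda$ and $g(x)\le g(x^i)+\lambda\mathbf 1$. Substituting in (7) gives $\pi_ib_i\le2a+2\lambda\le5\Lambda a$. Hence

$$16\eta b_i\le80\Lambda(k+1)a\eta\,d_i/\sigma\le\sigma d_i\le d_i^2.$$

Except with probability $5m^2e^{-L}\le\beta$, the point $x_0$ is feasible for (2) and the conclusion of Proposition 1 holds. Every optimal $\tilde x$ then has $f(\tilde x)\le F$ and

$$g_i(\tilde x)\le g_i(x_0)+3a+12\eta+d_i/2\le q_i$$

for all $i$. This proves (i). Part (ii) follows from $\eta\le2kL/N$ and $a\eta\le8k(L/N)^{3/2}$. $\square$

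## 3 Tightening Scheme

The right-hand side of Proposition 2 depends on the unknown distribution. We now find a suitable one by sampling alone.

### 3.1 The General Case

The scheme below extends Steps 0–2 of [11] to $m$ constraints. Unlike the original, it starts from a positive margin and uses a fixed test threshold.

**Step 0:** Set $\tau:=8a+24\eta+10\sqrt{ma\eta}$ and $\tilde q:=q-\tau\mathbf 1$.

**Step 1:** Draw a new sample of size $N$ and let $\tilde x$ be an optimal solution of (2).

**Step 2:** Draw an independent sample of size $N_u\ge N$ and let

$$S:=\{i:\ g_{i,N_u}(\tilde x)>q_i-a\}.$$

If $S$ is empty, return $\tilde x$. Otherwise decrease $\tilde q_i$ by $a$ for each $i\in S$ and go to Step 1.

Individual margins may grow to order $\sqrt\eta$, which can be much larger than $\tau$. The proof shows that such a margin grows only while the multiplier of its constraint is small.

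**Proposition 3** *Suppose (C1)–(C4) hold.*

*(i) Assume $\tau+6\sqrt\eta\le\kappa/2$. With probability at least $1-\beta$, all SAA problems met by the scheme are feasible, the scheme stops within $4m\sqrt k$ rounds, and its output satisfies*

$$g(\tilde x)\le q,\qquad f(\tilde x)\le v^*+3\Lambda\tau.$$

*(ii) For $\epsilon\in(0,1]$, these conclusions hold with $f(\tilde x)\le v^*+\epsilon$ if $N\ge CL\,\mathcal N(k,m,\epsilon)$, where $C$ depends only on $\kappa$.*

**Proof.** Consider a round with right-hand side $r=q-d$, and suppose that

$$\tau\le d_i\le\max\{\tau,\ 6\sqrt\eta+a\}\qquad\forall i.\tag{8}$$

This is true in the first round. Since $a\le4\sqrt\eta$ and $2a\le\tau$, it implies $r-a\mathbf 1\ge q-(\kappa/2)\mathbf 1$. Let $F:=v(r-a\mathbf 1)$ and define $b_i$ by (5). Call the round *regular* if

- a fixed optimal solution for $v(r-a\mathbf 1)$ is feasible for (2), so that $f(\tilde x)\le F$;
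- the conclusion of Proposition 1 holds for $r$ and $F$;
- $|g_{i,N_u}(\tilde x)-g_i(\tilde x)|\le a$ for all $i$.

Given the past, the round is regular with probability at least $1-7m^2e^{-L}$.

In a regular round, an accepted solution is feasible for (1). If instead $i\in S$, then $g_i(\tilde x)>q_i-2a$, and so

$$d_i<4a+12\eta+2\sqrt{\eta\min\{b_i,2\}}.$$

As $d_i\ge\tau\ge2(4a+12\eta)$, we conclude that

$$d_i<6\sqrt\eta\quad\text{and}\quad b_i>\frac{d_i^2}{16\eta}\qquad\forall i\in S.\tag{9}$$

The first inequality preserves (8). It also shows that, while all rounds are regular, each constraint is tightened at most $6\sqrt\eta/a\le3\sqrt k$ times. There are therefore at most $4m\sqrt k$ such rounds. The probability of ever meeting an irregular round is at most $28m^3\sqrt k\,e^{-L}\le\beta$. From now on assume that all rounds are regular.

We next bound the cost of one update. Let $r'$ be the new right-hand side and let $\pi$ be a multiplier for $v(r')$. For $i\in S$, substitute the minimizer of (5) in (3) to get

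$$v(r')\le F+2\Lambda a-\pi_ib_i.$$

By (4), $F\le v(r')+\Lambda a$, so $\pi_ib_i\le3\Lambda a$. Combining this with (4) and (9),

$$v(r')-v(r)\le a\sum_{i\in S}\pi_i\le48\Lambda a\eta\sum_{i\in S}\frac a{d_i^2}.$$

At the successive tightenings of constraint $i$, its margin equals $\tau,\tau+a,\tau+2a,\dots$. Moreover $\sum_{j\ge0}a/(\tau+ja)^2\le2/\tau$. All updates together therefore raise $v$ by at most $96\Lambda ma\eta/\tau\le\Lambda\tau$.

By (4), the initial margin costs at most $\Lambda\tau$, and in the last round $f(\tilde x)\le F\le v(r)+\Lambda a$. This proves (i). Part (ii) follows from $\eta\le2kL/N$ and $ma\eta\le8km(L/N)^{3/2}$. $\square$

The two samples may also be kept for all rounds, provided $\tilde x$ is chosen as a function of $\tilde q$ and the first sample. The vectors $d$ that satisfy (8) and can occur lie in a fixed grid of at most $(4\sqrt k)^m$ points. If $L$ is increased by $m\log(4\sqrt k)$, a union bound makes all of them regular at once, and the rest of the proof is unchanged. For fixed $m$ and $N_u=N$, the *total* number of scenarios is then of order $\epsilon^{-2}+k/\epsilon$, up to logarithmic factors.

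### 3.2 CVaR Constrained Problems

Suppose the constraints are $\mathrm{CVaR}_\alpha[G_i(x,\omega)]\le q_i$, where (C1)–(C3) hold and (C4) holds for these constraints. As in [11], introduce $t_i\in[-1,1]$ and use the integrands

$$t_i+(1-\alpha)^{-1}[G_i(x,\omega)-t_i]_+.$$

Constraint $i$ involves only $(x,t_i)$, which ranges over a set of diameter at most $\sqrt5$. Its integrand is $\sqrt2/(1-\alpha)$-Lipschitz and bounded by $3/(1-\alpha)$. After the constraint is multiplied by $(1-\alpha)/4$ and its variables are rescaled, Lemma 1 applies to it in dimension $k+1$. The proofs of Propositions 1 and 3 use the diameter and dimension only through that lemma. Hence Proposition 3 holds with $k+1$ and $(1-\alpha)\kappa/4$ in place of $k$ and $\kappa$.

## 4 A Matching Lower Bound

Call $x\in X$ an *$\epsilon$-solution* if $g(x)\le q+\epsilon\mathbf 1$ and $f(x)\le v^*+\epsilon$. This is weaker than what Propositions 2 and 3 deliver.

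**Proposition 4** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $k,m,\rho,N$ be positive integers with $\rho\le ck$, and let $0<\epsilon\le c$. Put $m_*:=\min\{m,k,\lfloor k^{1/5}/\epsilon\rfloor\}$, and suppose*

$$N\le\frac{c\,\mathcal N(k,m_*,\epsilon)}{\rho^3\log^2(2m_*)}.\tag{10}$$

*Then there is an instance of (1) with linear $f$, satisfying (C1)–(C4) with $\kappa=\kappa_0$, such that for every $\tilde q\in\mathbb R^m$,*

$$\Pr\{\text{some optimal solution of (2) is an }\epsilon\text{-solution}\}\le e^{-\rho/4}.$$

Consider any procedure that solves at most $T$ problems (2) and returns an optimal solution of one of them. Suppose each problem uses a new sample of size $N$ and a right-hand side chosen before that sample is drawn. By conditioning on the past, the procedure succeeds on this instance with probability at most $Te^{-\rho/4}$, even if it knows the distribution. If $T$ is polynomial in $k$, the choice $\rho=\lceil4\log(2T)\rceil$ makes this at most $1/2$ and costs only logarithmic factors in (10).

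We prove the proposition with three instances, one for each term of $\mathcal N$. Unused variables are fixed at zero. Unused constraints have $G_i\equiv-1$, so for any $\tilde q$ they are either redundant or make (2) infeasible. We may thus assume $m=m_*$.

All three instances have $q=0$, $v^*=0$ and Slater margin $1$. Their diameters, Lipschitz constants and function values are bounded by an absolute constant $C_0\ge4$. Dividing the variables by $C_0$ and the functions by $C_0^2$ gives (C1)–(C4) with $\kappa_0=C_0^{-2}$. It therefore suffices to exclude $\delta$-solutions of the unscaled instances, where $\delta:=C_0^2\epsilon$. Throughout, $c$ is taken sufficiently small.

We use two tools. First, every hyperplane section of a unit cube has volume at most $\sqrt2$ [1]. Hence, for $U$ uniform on $[-1,1]$,

$$\Pr\{|\mathbb E_NU|\le u/\sqrt N\}\le2u\qquad\forall u>0.\tag{11}$$

Second, there are unit vectors $u_y\in\mathbb R^{6n}$, $y\in\{\pm1\}^n$, with pairwise inner products at most $1/2$. They can be chosen greedily among normalized sign vectors, since each choice excludes a fraction at most $e^{-6n/8}<2^{-n}$. As in [5], for $j\le n$ and $\sigma=\pm1$ define

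$$H(x;j,\sigma):=\max\Big\{0,\ \max_{y:\,y_j\ne\sigma}(2u_y^\top x-1)\Big\}.$$

This function is convex and $2$-Lipschitz, and takes values in $[0,1]$ on the unit ball. At $u_y$ it equals $1$ if $y_j\ne\sigma$, and $0$ otherwise. Let

$$W:=\operatorname{conv}\{(u_y,\ y/\sqrt n):y\in\{\pm1\}^n\},$$

with points written $(x,z)$. A linear function of $z$ with no zero coefficient has a unique maximizer on $W$, namely the vertex whose $y$ matches the signs of the coefficients.

### 4.1 Instances with One Constraint

The first two instances minimize $t\in[-10,10]$ subject to $\mathbb E[Q]-t\le0$. Here $Q$ depends on the other variables, and $\min\mathbb E[Q]=0$. Suppose an optimal solution of (2) is a $\delta$-solution. Then $t\ge-\delta>-10$, so the other variables minimize $\mathbb E_N[Q]$, and they also satisfy $\mathbb E[Q]\le2\delta$. It is thus enough to show that all minimizers of $\mathbb E_N[Q]$ have $\mathbb E[Q]>2\delta$.

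*Case 1: $N\le(36\delta)^{-2}$.* Let $n=k-1$ and let $U$ be uniform on $[-1,1]^n$. On the unit ball put

$$Q:=U^\top x/\sqrt n+3\delta\|x\|.$$

By (11) and Hoeffding's inequality, at least half of the coordinates of $\mathbb E_NU$ exceed $1/(8\sqrt N)$ in absolute value, except with probability $e^{-n/8}\le e^{-\rho/4}$. Then $\|\mathbb E_NU\|/\sqrt n>3\delta$. Every minimizer of $\mathbb E_N[Q]$ consequently has norm $1$, and so has $\mathbb E[Q]=3\delta$.

*Case 2: $N\le\lfloor k/8\rfloor/(36\delta)$.* Let $n=\lfloor k/8\rfloor$ and $p=6\delta$. A scenario is null with probability $1-p$, and is otherwise a uniform index $j\le n$. On $W$, let $Q:=(p/n)\mathbf 1^\top z$ in the null scenario, and add $H(x;j,1)-z_j$ to this in scenario $j$. The linear terms have mean zero.

Since $p/n<1/N$, the coefficient of $z_j$ in $\mathbb E_N[Q]$ is negative if $j$ was sampled and positive otherwise. The linear part is thus uniquely minimized at the vertex with $y_j=1$ exactly for the sampled $j$. All sampled terms $H$ vanish there, so this vertex is the unique minimizer of $\mathbb E_N[Q]$.

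As $pN\le n/6$, the Chernoff bound shows that fewer than $n/2$ indices are sampled, except with probability $e^{(e-1)n/6-n/2}\le e^{-\rho/4}$. The minimizer then has $\mathbb E[Q]>p/2=3\delta$.

### 4.2 An Instance with Many Constraints

In the third instance, slack in each constraint costs about $1/m$ per unit. Sampling noise of order $N^{-1/2}$ pays for a slack $p\approx m/\sqrt N$ in a randomly chosen constraint. The SAA solution uses this slack to overfit, and violates that constraint by about $\sqrt{pk/N}\approx\sqrt{km}\,N^{-3/4}$. Since the constraint is not known in advance, most constraints need a margin of this size.

The overfitting comes from the following distribution. With probability $1-p$ the scenario is null, and we set $H(x,\omega):=0$ and $\zeta:=U/(2N)$. Otherwise we draw $(j,\sigma)$ uniformly, and set $H(x,\omega):=H(x;j,\sigma)$ and $\zeta:=\sigma e_j+U/(2N)$. Here $e_j$ is a coordinate vector, and $U$ is an independent uniform vector in $[-1,1]^n$ that serves only to break ties. We have $\mathbb E\zeta=0$ and $\mathbb EH(u_y,\omega)=p/2$ for all $y$. Almost surely $\mathbb E_N\zeta$ has no zero coordinate; let $\hat y$ be its sign vector.

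**Lemma 2** *If $pN\ge n\ge256$, then with probability at least $3/4$,*

$$\mathbb E_NH(u_{\hat y},\omega)\le\frac p2-\frac18\sqrt{\frac{np}N}.$$

**Proof.** Let $K$ count the non-null scenarios, and let $D_j$ be the sum of the signs $\sigma$ sampled with index $j$. If $D_j\ne0$ then $\hat y_j$ is its sign. Hence

$$\frac p2-\mathbb E_NH(u_{\hat y},\omega)=\frac R{2N},\qquad R:=\sum_j|D_j|-(K-pN).$$

With $\nu:=pN/n\ge1$, we have $\mathbb ED_j^2=\nu$ and $\mathbb ED_j^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|D_j|\ge\sqrt\nu/2$, so $\mathbb ER\ge\sqrt{npN}/2$.

Making one scenario null changes $R$ by at most $2$, and by nothing if it was already null. The Efron–Stein inequality therefore gives $\operatorname{Var}R\le4pN$. By Chebyshev's inequality, $\Pr\{R<\sqrt{npN}/4\}\le64/n\le1/4$. $\square$

*Parameters.* Suppose that neither Case 1 nor Case 2 applies. Then $\epsilon^{-2}+k/\epsilon\le C_1N$ for an absolute constant $C_1$, and (10) yields

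$$N\rho^3\log^2(2m)\le2c\,(km/\epsilon^2)^{2/3}.\tag{12}$$

The right side equals $2c\,m^{2/3}(k/\epsilon)^{2/3}(\epsilon^{-2})^{1/3}\le2cC_1m^{2/3}N$. For small $c$ this forces $m\ge2C_0^2\rho$. Let $h\ge1$ be the largest integer with $M:=\rho2^h\le m/C_0^2$, and put

$$n:=\Big\lfloor\frac k{14\rho}\Big\rfloor\ge256,\qquad p:=\frac{(128\rho\delta)^2N}n,\qquad\theta:=\frac p{2\rho}-8\delta.$$

Because Case 2 fails, $128\rho\delta N\ge n$. This gives $pN\ge n$ and $\theta>0$.

Next, $p\le C_2\rho^3\epsilon^2N/k$ for an absolute constant $C_2$. By (12) and $m\le k^{1/5}/\epsilon$,

$$p\le5cC_2k^{-1/5},\qquad p\sqrt N\le\frac{C_2(2c)^{3/2}m}{\log^3(2m)}.$$

We also have $M\delta\le k^{1/5}$, $M>m/(2C_0^2)$ and $h\le\log_2m$. For small $c$ it follows that

$$p\le1,\qquad pM\delta\le1,\qquad p\le\frac M{4h^2\sqrt N}.\tag{13}$$

*The instance.* Let $i$ range over $\{\pm1\}^h$, and define

$$V:=\operatorname{conv}\big(\{0\}\cup\{(e_i,\ i/\sqrt h)\}_i\big)\subset\mathbb R^{2^h}\times\mathbb R^h.$$

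For $(w,b)\in V$, the coordinate $w_i$ is the weight of vertex $i$. There are $\rho$ blocks, indexed by $l$. Block $l$ has its own independent copy $(\omega^l,\zeta^l)$ of the distribution above, and an independent vector $\chi^l$ such that $\sqrt h\,\chi^l$ is uniform on $[-1,1]^h$. The problem is

$$\begin{aligned}\min\quad&t+s_0+\frac1M\sum_{l,i}s_{li}\\ \text{s.t.}\quad&-\frac1\rho\sum_l\mathbb E\big[(\zeta^l)^\top z^l+(\chi^l)^\top b^l\big]-t\le0,\\ &\frac1\rho\,\mathbb E\big[H(x^l,\omega^l)+w_i^l-1\big]_+-s_{li}-s_0\le0\qquad\forall l,i.\end{aligned}\tag{14}$$

The positive part is taken inside the expectation. The set $X$ is given by

$$\begin{gathered}(x^l,z^l)\in W,\qquad(w^l,b^l)\in V,\qquad|t|\le10,\qquad0\le s_0\le1,\\ \theta w_i^l\le s_{li}\le\theta,\qquad\sum_{l,i}s_{li}\le2M\delta+\theta.\end{gathered}$$

There are $M+1\le m$ constraints and at most $7\rho n+3M+2\le k$ variables. The first constraint reads $t\ge0$. Taking $w=0$ shows that $v^*=0$, and that $t=s_0=1$ gives Slater margin $1$.

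By (13), $\sum s_{li}^2\le\theta(2M\delta+\theta)\le2$. Also $\|\zeta^l\|\le2$ and $\|\chi^l\|\le1$. Use $\rho^{-1/2}(x^l,z^l,w^l,b^l)$ as the coordinates of block $l$. The diameter, Lipschitz constants and function values are then bounded by an absolute constant, as required.

*Most margins must be small.* Fix $\tilde q$ and let $d_{li}:=-\tilde q_{li}$. Suppose an optimal solution of (2) is a $\delta$-solution. Then $t\ge-\delta$, and so

$$s_0+\frac1M\sum_{l,i}s_{li}\le2\delta.\tag{15}$$

The sampled constraints imply $d_{li}\le s_{li}+s_0$. By (15), at most a quarter of the pairs $(l,i)$ have $d_{li}>8\delta$. This is a condition on $\tilde q$ alone. If it fails, the probability to be bounded is zero, so assume that it holds.

Let $I_l$ be the sign vector of $\mathbb E_N\chi^l$. Call block $l$ *exposed* if

- (a) $\rho^{-1}\mathbb E_NH(u_{\hat y^l},\omega^l)\le p/(2\rho)-16\delta$;
- (b) every coordinate of $\sqrt h\,\mathbb E_N\chi^l$ is at least $1/(8h\sqrt N)$ in absolute value;
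- (c) $d_{lI_l}\le8\delta$.

By Lemma 2 and (11), each of (a) and (b) has probability at least $3/4$. The three events are independent and $I_l$ is uniform, because the coordinates of $\mathbb E_N\chi^l$ are independent and symmetric. The blocks are independent as well. Hence the probability that no block is exposed is at most

$$\exp\Big(-\frac9{16}\cdot\frac34\rho\Big)\le e^{-\rho/4}.$$

*An exposed block causes a violation.* Suppose block $l$ is exposed and an optimal solution of (2) is a $\delta$-solution. Write $I=I_l$, and modify the solution as follows. Move $(x^l,z^l)$ to vertex $\hat y^l$ of $W$, move $(w^l,b^l)$ to vertex $I$ of $V$, and set $s_{lI}$ to $\theta$. Let $\Delta$ be the resulting decrease in the left side of the first sampled constraint, and decrease $t$ by $\Delta$.

By (b), vertex $I$ beats every other vertex of $V$ by at least $1/(8h^2\sqrt N)$ in the value of $(\mathbb E_N\chi^l)^\top b$. In terms of the original solution, therefore,

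$$\frac{1-w_I^l}{8\rho h^2\sqrt N}\le\Delta\le6,\tag{16}$$

and the first inequality is strict unless $x^l=u_{\hat y^l}$.

The modified point lies in $X$, by (15), (16) and $t\ge-\delta$. It is also feasible for (2):

- The left side of the first constraint is unchanged, as are those of the other blocks.
- In constraints $(l,i)$ with $i\ne I$, the positive part is now zero.
- By (a) and (c), the left side of constraint $(l,I)$ is at most $p/(2\rho)-16\delta-\theta=-8\delta\le\tilde q_{lI}$.

The objective changes by at most $-\Delta+\theta(1-w_I^l)/M$. By (13),

$$\frac\theta M<\frac p{2\rho M}\le\frac1{8\rho h^2\sqrt N}.$$

In view of (16), optimality of the original solution forces $w_I^l=1$ and $x^l=u_{\hat y^l}$, and hence $s_{lI}=\theta$. The true value of constraint $(l,I)$ is then

$$\frac p{2\rho}-\theta-s_0\ge8\delta-2\delta>\delta.$$

This contradicts the assumption of a $\delta$-solution and completes the proof of Proposition 4. $\square$

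## 5 Conclusions

Under (C1)–(C4), adjusting the right-hand sides reduces the SAA sample size to order

$$\frac1{\epsilon^2}+\frac k\epsilon+\Big(\frac{k\min\{m,k\}}{\epsilon^2}\Big)^{2/3}$$

up to logarithmic factors. For $m\le k$, an extension of the scheme of Wang and Ahmed attains this order without knowledge of the distribution. For large $k$ and small $\epsilon$, no right-hand side fixed before sampling does better in the worst case, provided $\min\{m,k\}\le k^{1/5}/\epsilon$. This range includes every $m$ when $k\le\epsilon^{-5/4}$.

We have not determined the right order outside that range, nor whether the scheme matches Proposition 2 when $m>k$. Our lower bound also does not cover right-hand sides chosen after the optimization sample has been seen.
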